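# Tight Lower Bounds for the Fault-Tolerant Facility Location Problem with Submodular Penalties: Ultrametrics and the Opening–Penalty Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Kamiyama's fault-tolerant facility location problem with submodular penalties when the submodular function is given by a value oracle. Let
$$\tau:=\Big(1-\sum_{l\ge1}2^{-l(l+3)/2}\Big)^{-1}=1.39521\ldots$$
We prove that every constant approximation ratio below $\tau$ requires exponentially many queries, even on a line or an ultrametric. On ultrametrics, the ratio $\tau$ is attained in polynomial time, whereas the threshold for unit requirements is $4/3$. For general metrics, we determine the optimal trade-off between the factors on the opening cost and on the penalty, when the connecting cost may lose any constant factor. In that setting, if the opening factor is one, then the best penalty factor is exactly $R+1$, where $R$ is the maximum requirement.

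## 1 Introduction

In fault-tolerant facility location, introduced by Jain and Vazirani [10], each client must be connected to a prescribed number of distinct open facilities. In facility location with submodular penalties, introduced by Hayrapetyan, Swamy and Tardos [9], a set of clients may be left unserved at a submodular cost. Byrka, Srinivasan and Swamy [2] obtained the ratio $1.725$ for the first problem, and Li, Du, Xiu and Xu [12] obtained the ratio $2$ for the second.

Kamiyama [11] combined the two problems by charging the Lovász extension of a submodular function for the unmet requirements. He gave a $3H_R$-approximation algorithm, where $H_R$ is the $R$-th harmonic number, and asked for better ratios and for more general penalties. Guo and Li [6] later obtained the ratio $2.27$.

To our knowledge, the only lower bound for the combined problem is the NP-hardness bound $1.463$ inherited from ordinary facility location [5]. That bound is now known to be tight for the ordinary problem [8, 14], and it uses neither requirements nor penalties. It does not apply to lines or ultrametrics; indeed, even fault-tolerant $k$-median is polynomially solvable on paths and hierarchically well-separated trees [7]. It also disappears when the connecting cost may lose a factor $1+2/e$, since the opening cost then need not lose anything [8].

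We show that the combined problem has an obstruction of its own, and we determine its size. An $(\alpha,\beta,\gamma)$-approximation loses the factors $\alpha$, $\beta$ and $\gamma$ on the opening cost, the connecting cost and the penalty, respectively. Define
$$W(z):=\sup\ \sum_{l=1}^{q}\frac1{k_1\cdots k_l}\Big(z-\frac1{k_1}-\cdots-\frac1{k_l}\Big),\tag{1}$$
where the supremum is over all $q\ge0$ and all integers $k_1,\dots,k_q\ge2$. For positive constants $\alpha,\gamma$, consider the condition
$$\alpha-\gamma\, W(\alpha/\gamma)\ge1.\tag{2}$$
We prove the following in the value oracle model.

- If (2) fails, then for every constant $\beta$, an $(\alpha,\beta,\gamma)$-approximation requires exponentially many queries. This needs no complexity assumption, and it holds on lines and on ultrametrics (Theorem 7).
- If (2) holds and $\alpha/\gamma$ is rational, then there is a deterministic polynomial-time $(\alpha,17\gamma,\gamma)$-approximation for all metrics, and an $(\alpha,\gamma,\gamma)$-approximation for ultrametrics (Theorem 12).

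It follows that the best ratio on ultrametrics is exactly $\tau$. On these metrics the best ratio is $4/3$ for $R=1$ and at least $18/13$ for $R=2$, so fault tolerance makes the problem strictly harder. In general metrics, the best $\gamma$ for $\alpha=1$ and fixed $R$ is $R+1$. Hence no algorithm making polynomially many queries preserves the opening cost with the other two factors independent of $R$ (Corollary 13). Since $\tau<1.463$, we do not raise the single-ratio NP-hardness bound for general metrics.

Our lower bound hides a solution in truncated rank functions of the kind used by Svitkina and Fleischer [15]. Turning a fractional gap into a query bound is in the spirit of [3, 16]. Our algorithm uses threshold rounding of penalties [1, 12], and laminar clustering was used for fault tolerance in [2]. The main new ingredients are a recursive family of instances and a potential argument showing that this family is the worst possible.

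**Organization.** Section 2 defines the problem and studies $W$. Section 3 proves the lower bound. Sections 4 and 5 describe and analyze the matching algorithm. Section 6 lists open questions.

**Notation.** We write $x^+:=\max\{x,0\}$ and $y(Q):=\sum_{i\in Q}y_i$. The characteristic vector of a set $S$ is $\chi_S$. For a vector $d$ and a number $t$, the vector $\lfloor d+t\rfloor$ is taken componentwise.

## 2 Problem Formulation

An instance has a set $F$ of facilities with opening costs $f_i\ge0$, a set $D$ of clients with integer requirements $0\le r_j\le|F|$, and a metric $c$ on $F\cup D$. Distinct points may be at distance zero. The metric is an *ultrametric* if $c_{u,w}\le\max\{c_{u,v},c_{v,w}\}$ for all $u,v,w$. We put $R:=\max_j r_j$ and assume $R\ge1$.

A monotone submodular function $\rho\colon2^D\to\mathbb R_+$ with $\rho(\emptyset)=0$ is given by a value oracle. Its Lovász extension is
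$$h(d):=\int_0^\infty\rho(\{j\mid d(j)\ge s\})\,\mathrm ds\qquad(d\in\mathbb R^D_+).$$

A *feasible assignment* $A=(X,d,\varphi)$ consists of $X\subseteq F$, $d\in\mathbb Z_+^D$ and sets $\varphi(j)\subseteq X$ with $|\varphi(j)|+d(j)=r_j$. Its cost $\xi(A)$ is the sum of
$$\xi_o(A):=\sum_{i\in X}f_i,\qquad \xi_c(A):=\sum_{j\in D}\sum_{i\in\varphi(j)}c_{i,j},\qquad \xi_p(A):=h(d).$$
An *$(\alpha,\beta,\gamma)$-approximation* outputs a feasible assignment of expected cost at most $\alpha\xi_o(A)+\beta\xi_c(A)+\gamma\xi_p(A)$ for every feasible $A$. The *ratio* $\alpha$ is the case $\alpha=\beta=\gamma$.

A guarantee *requires exponentially many queries* on a class of instances if the following holds for some $\delta>0$. Every randomized algorithm with this guarantee on the class makes, in the worst case, at least $2^{\delta|D|}$ queries on some instances with arbitrarily large $|D|\ge|F|$.

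We next collect the properties of $W$. For a sequence $\mathbf k=(k_1,\dots,k_q)$ as in (1), put
$$p_l:=\frac1{k_1\cdots k_l},\qquad \sigma_l:=\sum_{i\le l}\frac1{k_i},\qquad W_{\mathbf k}(z):=\sum_{l=1}^qp_l(z-\sigma_l),$$
with $p_0:=1$. Splitting off $k_1$ gives
$$W(z)=\max\Big\{0,\ \sup_{k\ge2}\frac1k\Big(z-\frac1k+W\big(z-\tfrac1k\big)\Big)\Big\}.\tag{3}$$
We have $\sum_{l\ge1}p_l<1$, and the sequences $(2,\dots,2)$ give values tending to $z-1$. Hence
$$(z-1)^+\le W(z)\le z^+.\tag{4}$$

**Lemma 1.** *The supremum in (1) may be restricted to non-decreasing sequences.*

*Proof.* Deleting the suffix on which $\sigma_l>z$ does not decrease $W_{\mathbf k}(z)$. After this deletion, suppose that $k_l>k_{l+1}$. Swapping these two entries changes only the $l$-th term, and increases it by $p_{l-1}(1/k_{l+1}-1/k_l)(z-\sigma_{l+1})\ge0$. ∎

**Lemma 2.** *We have $W(1)=\sum_{l\ge1}2^{-l(l+3)/2}$.*

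*Proof.* We first show, by induction on the length of $\mathbf k$, that
$$W_{\mathbf k}(z)\le z^2/4+z^3/16\qquad(0\le z\le1).\tag{5}$$
Put $x:=1/k_1$ and $u:=z-x$. If $u\le0$, then $W_{\mathbf k}(z)\le0$. Otherwise,
$$W_{\mathbf k}(z)\le xu+\tfrac5{16}xu^2\le \tfrac14z^2+\tfrac5{16}\cdot\tfrac4{27}z^3,$$
which proves (5).

Now let $z=2^{-l}$ for an integer $l\ge0$. The sequence $(2/z,4/z)$ shows that the term $k=2/z$ in (3) is at least $z^2/4+z^3/32$.

Take any other $k$, and put $x:=1/k$, $u:=z-x$ and $\Delta:=|x-z/2|$. Since $k$ is an integer, $\Delta\ge z/2-z/(2+z)\ge z^2/6$. If $u\le0$, the term of $k$ is at most zero. Otherwise $xu=z^2/4-\Delta^2$ and $u\le\min\{z,z/2+\Delta\}$. By (5), the term is then at most
$$xu\Big(1+\frac u4+\frac{u^2}{16}\Big)\le\frac{z^2}4+\frac{z^3}{32}-\Delta\Big(\Delta-\frac{z^2}{16}\Big)+\frac{z^4}{64}.$$
Here $\Delta(\Delta-z^2/16)\ge5z^4/288>z^4/64$. Thus $k=2/z$ is optimal, and $W(z)=z^2/4+(z/2)W(z/2)$. Iterating from $z=1$ gives the series. ∎

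For $x\in[0,1]$, define $g(x):=\sup_{z\in\mathbb R}(zx-W(z))$. This function is convex, and (4) gives $0\le g(x)\le x$. For a finite multiset $E\subset[0,1]$, write $g(E):=\sum_{e\in E}g(e)$.

**Lemma 3.** *If the elements of $E$ sum to $1+x$ with $0\le x<1$, then $g(E)\le\max E+g(x)$.*

*Proof.* Consider the section of the simplex $1\ge e_1\ge\dots\ge e_n\ge0$ by the hyperplane $\sum_ie_i=1+x$. The function $\sum_ig(e_i)-e_1$ is convex, so it suffices to check the vertices of this section. Each lies on an edge of the simplex, and hence has the form $(1,\dots,1,e,\dots,e,0,\dots,0)$.

If $e_1=1$, the other coordinates sum to $x$. The claim then follows from $g(1)\le1$ and the superadditivity of a convex function vanishing at zero.

Otherwise, $k\ge2$ coordinates equal $(1+x)/k$ and the others vanish. By (3),
$$k\,g\Big(\frac{1+x}k\Big)=\sup_z\big(z(1+x)-kW(z)\big)\le\sup_z\Big(zx+\frac1k-W\big(z-\tfrac1k\big)\Big)=g(x)+\frac{1+x}k.\qquad∎$$

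## 3 Lower Bound

Fix $\alpha,\beta,\gamma>0$ and a non-empty non-decreasing sequence $\mathbf k=(k_1,\dots,k_q)$ such that
$$\mu:=\alpha-\gamma\,W_{\mathbf k}(\alpha/\gamma)<1.\tag{6}$$

**The gadget.** The gadget is a rooted tree with leaves at level $0$ and root at level $q$. Each node at level $l\ge1$ has $k_l$ children. There are $n:=k_1\cdots k_q$ leaves and $n_l:=np_l$ nodes at level $l$. Define
$$R_0:=1,\quad R_l:=k_lR_{l-1}-1,\qquad e_q:=0,\quad e_{l-1}:=\frac{1+e_l}{k_l}.$$
Then $1=R_0\le\dots\le R_q$ and
$$n_lR_l=n-(n_1+\dots+n_l).\tag{7}$$
Moreover $e_{l-1}=\sum_{i=l}^q1/(k_l\cdots k_i)$. Since $\mathbf k$ is non-decreasing, termwise comparison gives $e_0\ge e_1\ge\dots\ge e_q$.

Put $w_l:=n_{l+1}$ for $0\le l<q$, and $w_q:=R_q$. By (7), $\sum_lw_l=n$. We also have
$$\sum_{l=0}^qw_le_l=\sum_{l=1}^q\frac n{k_l}\sum_{i\ge l}p_i=n\sum_{i=1}^qp_i\sigma_i .$$
Together with (7) for $l=q$, this gives
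$$\alpha R_q+\gamma\sum_{l=0}^qw_le_l=\mu n.\tag{8}$$

**The instance.** Fix an integer $L\ge2n$ with
$$\mu+(2\beta qn^2+\gamma)/L\le1-3/L.\tag{9}$$
For a large integer $T$, take $M:=LT$ copies of the gadget and join their roots to a new node at level $q+1$. Each leaf is a facility of opening cost one. Each node $v$ at level $l\le q$ owns $L^{q-l}$ clients of requirement $R_l$, located at one leaf below $v$. Let $\nu$ be the number of clients in one copy. It does not depend on $T$.

We may use any metric in which two leaves $i,i'$ with lowest common ancestor at level $l\ge1$ satisfy
$$c_{i,i'}\ge nL^{l-q-1},\qquad\text{and}\qquad c_{i,i'}\le2n^2L^{l-q-1}\ \text{ if } l\le q.\tag{10}$$
Equality in the first condition gives an ultrametric. To obtain a line, number the children of each node from zero. Place a leaf at $2n\sum_lx_lL^{l-q-1}$, where $x_l$ is the number of the child taken at level $l$ on the way to that leaf. Then (10) holds because $L\ge2n$.

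Let $D_l$ be the set of clients owned by nodes at levels at least $l$. Define the monotone submodular function
$$\rho_0(P):=M\sum_{l=0}^qw_l\min\Big\{1,\frac{|P\cap D_l|}T\Big\}.$$

**Lemma 4.** *Let $A=(X,d,\varphi)$ be feasible and let $P:=\{j\mid d(j)\ge1\}$. Then*
$$\xi_o(A)+\xi_c(A)+\rho_0(P)\ge(1-1/L)Mn.$$

*Proof.* If $|P\cap D_q|\ge T$, then $\rho_0(P)=Mn$. Otherwise let $l$ be the least index with $|P\cap D_l|<T$. By (7), $\rho_0(P)\ge M(n-n_lR_l)$.

At least $M-T$ copies have no level-$l$ client in $P$. Consider such a copy. If each of its level-$l$ nodes has at least $R_l$ open facilities below it, then the copy pays at least $n_lR_l$ for opening. If some level-$l$ node has fewer, then all its $L^{q-l}$ clients use a facility not below it. By (10), they pay at least $n\ge n_lR_l$ in total.

The sum is therefore at least $M(n-n_lR_l)+(M-T)n_lR_l\ge Mn-Tn$. ∎

**The hidden assignment.** In each copy independently, mark nodes from the top down. The root of the copy is unmarked. An unmarked inner node marks one uniformly random child, and a marked inner node marks a uniformly random pair of children. By induction, a node at level $l$ is marked with probability $e_l$.

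Let $S$ be the set of clients owned by marked nodes, and define
$$\rho_S(P):=M\sum_{l=0}^qw_l\min\Big\{1,\ \frac{|P\cap D_l|}T,\ e_l+\frac1L+\frac{|(P\cap D_l)\setminus S|}T\Big\}.$$
The $l$-th minimum is the truncation at one of
$$\frac{|(P\cap D_l)\setminus S|}T+\min\Big\{\frac{|P\cap D_l\cap S|}T,\ e_l+\frac1L\Big\}.$$
Hence $\rho_S$ is monotone and submodular, and $\rho_S(\emptyset)=0$.

**Lemma 5.** *Under $\rho_S$, some feasible assignment $A$ satisfies*
$$\alpha\xi_o(A)+\beta\xi_c(A)+\gamma\xi_p(A)\le(1-3/L)Mn.$$

*Proof.* Open the unmarked leaves. By induction on $l$, a level-$l$ node has $R_l$ open facilities below it if it is unmarked, and $R_l-1$ if it is marked. Connect each client to all open facilities below its owner, so that $d=\chi_S$.

Then $\xi_o(A)=MR_q$ and $\xi_p(A)=\rho_S(S)\le M\sum_lw_le_l+Mn/L$. Clients of level $0$ pay no connecting cost. By (10), the clients of any other level $l$ pay at most $n_lR_l\cdot2n^2/L\le2n^3/L$ per copy. Thus $\xi_c(A)\le2Mqn^3/L$. Now apply (8) and (9). ∎

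**Lemma 6.** *For every fixed $P\subseteq D$,*
$$\Pr[\rho_S(P)\ne\rho_0(P)]\le\varepsilon:=(q+1)\exp\big(-2T/(\nu L^2)\big).$$

*Proof.* Fix $l$ and a subset $P'\subseteq P\cap D_l$ of size $\min\{T,|P\cap D_l|\}$. If the $l$-th terms of the two functions differ, then $(e_l+1/L)T+|P'\setminus S|<|P'|$. This means that $|P'\cap S|>(e_l+1/L)T$.

Each client of $D_l$ lies in $S$ with probability at most $e_l$, so $|P'\cap S|$ has mean at most $e_lT$. It is a sum of independent variables, one for each copy, with ranges $[0,\nu_i]$ where $\nu_i\le\nu$ and $\sum_i\nu_i\le T$. Hoeffding's inequality bounds the probability of exceeding the mean by $T/L$ by
$$\exp\Big(-\frac{2(T/L)^2}{\sum_i\nu_i^2}\Big)\le\exp\Big(-\frac{2T}{\nu L^2}\Big).$$
Sum over $l$. ∎

**Theorem 7.** *Let $\alpha,\beta,\gamma>0$ be constants for which (2) fails. Then an $(\alpha,\beta,\gamma)$-approximation requires exponentially many queries, both on lines and on ultrametrics, even with unit opening costs. One may take $R=R_q$ for any non-empty non-decreasing sequence $\mathbf k$ satisfying (6).*

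*Proof.* Such a sequence exists by Lemma 1, since $W(z)>0$ for $z>0$. Suppose that an $(\alpha,\beta,\gamma)$-approximation makes at most $\Lambda$ queries on the above instances, and that $(\Lambda+1)\varepsilon\le1/L$.

Fix its random bits and run it with $\rho_0$. This determines the queries and the support $P$ of the output vector $d$, independently of $S$. By Lemma 6, with probability at least $1-1/L$ the function $\rho_S$ agrees with $\rho_0$ on all these sets. In that event the output under $\rho_S$ is the same, and its penalty is at least $\rho_S(P)=\rho_0(P)$. By Lemma 4, it costs at least $(1-1/L)Mn$.

Averaging over the random bits, we find a set $S$ for which the expected cost under $\rho_S$ is at least $(1-2/L)Mn$. This contradicts Lemma 5. Hence $\Lambda+1>1/(L\varepsilon)$, which is exponential in $|D|=\nu LT$. ∎

For example, $\mathbf k=(2,4)$ gives a gadget with eight leaves and $R=3$. Up to the error terms, an algorithm pays $8$ per copy, while the hidden assignment pays $3+4\cdot\frac58+\frac14=\frac{23}4$.

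## 4 Algorithm

Put $K:=1$ for ultrametrics and $K:=17$ otherwise. For a rational parameter $\theta>0$, consider the relaxation of [11] with a reweighted objective:
$$\begin{aligned}\min\quad&\theta\sum_if_iy_i+K\sum_{i,j}c_{i,j}x_{i,j}+h(d)\\ \text{s.t.}\quad&\sum_ix_{i,j}+d(j)=r_j,\quad d(j)\ge0&&(j\in D)\\&0\le x_{i,j}\le y_i\le1&&(i\in F,\ j\in D).\end{aligned}\tag{11}$$
The function $h$ is convex and piecewise linear, and the greedy algorithm gives its subgradients. So for rational data, (11) can be solved in polynomial time by the ellipsoid method [4].

For a client $j$, let $B(j,s):=\{i\in F\mid c_{i,j}\le s\}$. A family of sets is *laminar* if any two members are disjoint or nested.

**Lemma 8.** *Given $y\in[0,1]^F$, we can find in polynomial time a laminar family $\mathcal L$ on $F$ with the following property. For every non-empty $B(j,s)$, some $Q\in\mathcal L$ satisfies $Q\subseteq B(j,Ks)$ and $y(Q)\ge y(B(j,s))$.*

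*Proof.* In an ultrametric, the balls themselves form a laminar family.

In general, it suffices to treat the pairs $(j,s)$ with $s=c_{i,j}$ for some $i$. We maintain a partition of $F$ and put every part that ever occurs into $\mathcal L$. Initially the parts are the classes of facilities at mutual distance zero. These handle $s=0$.

Stage $l\in\mathbb Z$ treats the pairs with $4^{l-1}<s\le4^l$. We run the non-empty stages in increasing order, and maintain that all parts have diameter at most $4^l$ when stage $l$ begins.

Within a stage, scan the pairs in non-increasing order of $y(B(j,s))$. If $B(j,s)$ meets no part created in this stage, replace the parts that it meets by their union, which counts as created in this stage. Its diameter is at most $4^l+2s+4^l\le4^{l+1}$.

Whether or not a union was formed, $B(j,s)$ now meets a part $Q$ created in this stage. By the scanning order, $y(Q)\ge y(B(j,s))$. Finally, $Q\subseteq B(j,s+4^{l+1})\subseteq B(j,17s)$. ∎

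The algorithm is as follows.

**Step 1:** Find an optimal solution $(x,y,d)$ of (11), and put $u_j:=\sum_ix_{i,j}$.

**Step 2:** Compute $\mathcal L$ by Lemma 8. Add sets until $\mathcal L$ is a binary tree whose root is $F$ and whose leaves are the singletons.

**Step 3:** For $t\in[0,1)$, construct an assignment $A_t$ by (3-a) and (3-b).

- **(3-a)** Visit the sets $Q\in\mathcal L$ from the leaves up. While $Q$ contains fewer than $\min\{R,\lceil y(Q)-t\rceil\}$ open facilities, open its cheapest closed facility. Let $X_t$ be the final set of open facilities.
- **(3-b)** Connect each client $j$ to its $\lceil u_j-t\rceil$ nearest facilities in $X_t$. The vector of unmet requirements is $\lfloor d+t\rfloor$.

**Step 4:** Output a cheapest $A_t$.

Step (3-a) is possible because $y(Q)\le|Q|$. Step (3-b) is possible because $u_j\le\min\{R,y(F)\}$ and $F\in\mathcal L$. It suffices to try $t=0$ and the fractional parts of the numbers $u_j$ and $y(Q)$. Thus the algorithm is deterministic and runs in polynomial time.

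## 5 Analysis

We bound the average cost of $A_t$ over an interval $[a,1)$.

**Lemma 9.** *We have $\int_0^1\xi_p(A_t)\,\mathrm dt=h(d)$ and $\int_0^1\xi_c(A_t)\,\mathrm dt\le K\sum_{i,j}c_{i,j}x_{i,j}$.*

*Proof.* The first claim follows by integrating $h(\lfloor d+t\rfloor)=\sum_{l\ge1}\rho(\{j\mid d(j)\ge l-t\})$.

For the second, fix a client $j$. By Lemma 8 and Step (3-a),
$$|X_t\cap B(j,Ks)|\ge\min\{R,\lceil y(B(j,s))-t\rceil\}.$$
Since $\lceil u_j-t\rceil\le R$, the connecting cost of $j$ is
$$K\int_0^\infty\big(\lceil u_j-t\rceil-|X_t\cap B(j,Ks)|\big)^+\mathrm ds\le K\int_0^\infty\big(\lceil u_j-t\rceil-\lceil y(B(j,s))-t\rceil\big)^+\mathrm ds.$$
The quantity $\lceil z-t\rceil$ is monotone in $z$, and its integral over $t\in[0,1)$ is $z$. So the integral of the right-hand side over $t$ equals
$$K\int_0^\infty\big(u_j-y(B(j,s))\big)^+\mathrm ds\le K\int_0^\infty\sum_{i\notin B(j,s)}x_{i,j}\,\mathrm ds=K\sum_ic_{i,j}x_{i,j}.\qquad∎$$

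The opening cost is governed by an inequality on trees. Consider a rooted tree in which each inner node has two children and each leaf has a mass in $[0,1]$. Let $m_v$ be the total mass below $v$, and define
$$N_v(t):=\max\Big\{\min\{R,\lceil m_v-t\rceil\},\ \sum_{v'\text{ child of }v}N_{v'}(t)\Big\}.$$

**Lemma 10.** *Let $0\le a<1$, and assume one of the following.*

1. *$1-a\le\theta-W(\theta)$.*
2. *$R=1$, $\theta=1$ and $a=1/4$.*
3. *$\theta=1-a=1/(R+1)$.*

*Then the root $v$ of every such tree satisfies $\int_a^1N_v(t)\,\mathrm dt\le\theta m_v$.*

The proof is in Section 5.1.

**Lemma 11.** *Under any assumption of Lemma 10, $\int_a^1\xi_o(A_t)\,\mathrm dt\le\theta\sum_if_iy_i$.*

*Proof.* Fix $s\ge0$ and put $F_s:=\{i\mid f_i>s\}$. In the tree $\mathcal L$, give the leaf $i$ mass $y_i$ if $i\in F_s$, and mass zero otherwise. We claim that just after $Q$ is visited, at most $N_Q(t)$ facilities of $Q\cap F_s$ are open.

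If the visit opens no facility of $F_s$, this follows by induction. Otherwise all of $Q\setminus F_s$ is open, so the number of open facilities in $Q\cap F_s$ is
$$\min\{R,\lceil y(Q)-t\rceil\}-|Q\setminus F_s|\le\min\{R,\lceil y(Q\cap F_s)-t\rceil\}\le N_Q(t).$$

Lemma 10 now gives $\int_a^1|X_t\cap F_s|\,\mathrm dt\le\theta\,y(F_s)$. Integrate over $s$. ∎

**Theorem 12.** *A deterministic polynomial-time $(\alpha,K\gamma,\gamma)$-approximation exists in each of the following cases, where $K=1$ for ultrametrics and $K=17$ for general metrics.*

1. *$\alpha,\gamma>0$ satisfy (2), and $\alpha/\gamma$ is rational.*
2. *$R=1$ and $\alpha=\gamma=4/3$.*
3. *$\alpha=1$ and $\gamma=R+1$.*

*Proof.* Put $\theta:=\alpha/\gamma$ and $a:=1-1/\gamma$. In the first case, (2) and (4) give $1/\gamma\le\theta-W(\theta)\le1$. So in every case $0\le a<1$, and the corresponding assumption of Lemma 10 holds.

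All costs are non-negative. By Lemmas 9 and 11, $\int_a^1\xi(A_t)\,\mathrm dt$ is therefore at most the optimal value of (11). This value is at most $\theta\xi_o(A)+K\xi_c(A)+\xi_p(A)$ for every feasible $A$. Divide by $1-a=1/\gamma$. ∎

**Corollary 13.** *The following hold in the value oracle model.*

1. *On ultrametrics, the ratio $\tau$ is attained in polynomial time. Every smaller constant ratio requires exponentially many queries, on ultrametrics and on lines.*
2. *For $R=1$, the same holds with $4/3$ in place of $\tau$. For $R=2$, every constant ratio below $18/13$ requires exponentially many queries on these metrics.*
3. *Fix $R$. In general metrics, a $(1,17(R+1),R+1)$-approximation is attained in polynomial time. For constants $\beta$ and $\gamma<R+1$, a $(1,\beta,\gamma)$-approximation requires exponentially many queries.*

*Proof.* For $\alpha=\gamma$, Lemma 2 shows that (2) is equivalent to $\alpha\ge\tau$. Theorems 7 and 12 thus give the first statement and all the upper bounds. For the other lower bounds, apply Theorem 7 to the following sequences.

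| $\mathbf k$ | $R_q$ | value of $W_{\mathbf k}$ |
|---|---|---|
| $(2)$ | $1$ | $W_{\mathbf k}(1)=1/4$ |
| $(2,3)$ | $2$ | $W_{\mathbf k}(1)=5/18$ |
| $(R+1)$ | $R$ | $W_{\mathbf k}(1/\gamma)>0$ for $\gamma<R+1$ |

∎

**Remark.** Theorem 12 also holds when the penalty is any non-negative L$^\natural$-convex function on $\prod_j\{0,\dots,r_j\}$, given by a value oracle. The convex extension of such a function is its Lovász extension on each unit cube [13, Chapter 7]. Hence subgradients can be computed, and $h(d)=\int_0^1h(\lfloor d+t\rfloor)\,\mathrm dt$. The proof uses nothing else about $h$. So this more general class of penalties, of the kind proposed in [11], has the same thresholds.

### 5.1 Proof of Lemma 10

In all three cases $\theta\ge1-a$. We use induction on the number of leaves. For a single leaf of mass $m$, the integral is $(m-a)^+\le(1-a)m\le\theta m$. Suppose now that there are at least two leaves. We make three reductions.

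- A leaf of mass zero can be deleted, and its parent suppressed, without changing either side.
- If a leaf has mass one, lower its mass to zero. Each $N_v$ drops by at most one. So the left-hand side drops by at most $1-a$, while the right-hand side drops by $\theta\ge1-a$.
- If a leaf $i$ has mass at most $a$, move mass from $i$ to a leaf in the subtree of its sibling, until one of the two has mass zero or one. No node other than $i$ loses mass, and $N_i=0$ on $[a,1)$ throughout. So the left-hand side does not decrease, and the right-hand side is unchanged.

In each situation the claim follows from the induction hypothesis. We may therefore assume that all leaf masses lie in $(a,1)$.

All functions below are defined on $[a,1)$. For $0\le b\le1-a$, let $\lambda_b$ be the indicator function of $[1-b,1)$, so that $\int\lambda_b=b$. We denote the children of an inner node by $1$ and $2$.

**Case 1.** For each node $v$ we construct a function $U_v\ge N_v$ and a non-empty multiset $E_v\subset[0,1-a]$ whose sum is $\lceil m_v\rceil-m_v$. With $b_v:=\max E_v$, they will satisfy
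$$U_v\ge\lceil m_v\rceil-\lambda_{b_v},\tag{12}$$
$$\int U_v\le\theta m_v+g(E_v)-b_v.\tag{13}$$
Since $b_v\le\lceil m_v\rceil-m_v$, condition (12) implies $U_v(t)\ge\lceil m_v-t\rceil$. So at an inner node, $U_v\ge N_v$ follows from (12) and $U_v\ge U_1+U_2$.

For a leaf of mass $1-e$, put $E_v:=\{e\}$ and $U_v:=1-\lambda_e=N_v$. We have
$$g(e)\ge\theta e-W(\theta)\ge\theta e-\theta+1-a.$$
Hence the right-hand side of (13) is at least $1-e-a=\int U_v$.

For an inner node, order the children so that $b_1\le b_2$.

*First suppose that the sums of $E_1$ and $E_2$ total less than one.* Then $\lceil m_v\rceil=\lceil m_1\rceil+\lceil m_2\rceil$. Put
$$E_v:=E_1\uplus E_2,\qquad U_v:=U_1+U_2+\lambda_{b_1}.$$
Now $b_v=b_2$, and adding the inequalities for the children gives (12) and (13).

*Next suppose that they total at least one.* Then $\lceil m_v\rceil=\lceil m_1\rceil+\lceil m_2\rceil-1$. Choose a minimal $E'\subseteq E_1$ such that $E_2\uplus E'$ has sum at least one, and write this sum as $1+x$. The multiset $E'$ is non-empty, and minimality gives $0\le x<b_1$. Put
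$$E_v:=(E_1\setminus E')\uplus\{x\},\qquad U_v:=U_1+U_2+\lambda_{b_1}-\lambda_{b_v}.$$
Since $b_v\le b_1$, we have $U_v\ge U_1+U_2$. Condition (12) holds because
$$U_v\ge\lceil m_1\rceil+\lceil m_2\rceil-\lambda_{b_2}-\lambda_{b_v}\ge\lceil m_v\rceil-\lambda_{b_v}.$$
The largest element of $E_2\uplus E'$ is $b_2$, so Lemma 3 gives $g(E_2)+g(E')\le b_2+g(x)$. Therefore
$$\int U_v\le\theta m_v+g(E_1)+g(E_2)-b_2-b_v\le\theta m_v+g(E_v)-b_v,$$
which is (13).

It remains to show that $g(E_v)\le b_v$ at the root. This is clear if $b_v=0$. Otherwise, add numbers from $[0,b_v]$ to $E_v$ until its sum is one. Since $g\ge0$ and $g(0)=0$, Lemma 3 with $x=0$ gives the claim.

**Case 2.** Put $V_v:=\int N_v$ and
$$\pi(m):=(\min\{m,1\}-\tfrac14)^+,\qquad\psi(m):=\max\{0,\ \tfrac m2-\tfrac14,\ m-\tfrac34\}.$$
Since $\pi(m)+\psi(m)\le m$, it suffices to prove $V_v-\pi(m_v)\le\psi(m_v)$ for all $v$. For a leaf, $V_v=\pi(m_v)$.

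For an inner node, let $m_1\ge m_2$. Then $N_v-N_1-N_2$ is the indicator function of $m_1\le t<m_v$. By induction,
$$V_v-\pi(m_v)=V_1-\pi(m_1)+V_2\le\psi(m_1)+\pi(m_2)+\psi(m_2).$$
We bound the right-hand side, using $m_2>1/4$.

- If $m_1\ge1$, it is at most $(m_1-3/4)+m_2=m_v-3/4$.
- If $1/2\le m_1<1$, it is at most $2(m_1/2-1/4)+m_2-1/4=m_v-3/4$.
- If $m_1<1/2$, it equals $m_2-1/4\le m_v/2-1/4$.

Each bound is at most $\psi(m_v)$.

**Case 3.** Let $\ell_v$ be the number of leaves below $v$. Since $m_v>\ell_vR/(R+1)$, we have $N_v\ge\min\{R,\ell_v-1\}$ for every node. If $\ell_v\ge R+2$, it follows that $N_1+N_2\ge R$, and so $N_v=N_1+N_2$. It therefore suffices to prove the inequality for nodes $v$ with $\ell_v\le R+1$.

Let $i$ be a lightest leaf below such a node $v$, and let $1-b$ be its mass. Every node $v'$ satisfies $N_{v'}\le\ell_{v'}$. For $t\ge1-b$, every node $v'$ on the path from $i$ to $v$ also satisfies $\lceil m_{v'}-t\rceil\le\ell_{v'}-1$. Induction along this path gives $N_v\le\ell_v-\lambda_b$. Since $\theta\ell_v\le1$,
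$$\int N_v\le\theta\ell_v-b\le\theta\ell_v(1-b)\le\theta m_v.\qquad∎$$

## 6 Conclusion

In the value oracle model, the ratio $3H_R$ of [11] can be improved on ultrametrics to $\tau=1.39521\ldots$ and no further. In general metrics, condition (2) describes the optimal trade-off between the opening factor and the penalty factor when the connecting factor is an unrestricted constant.

Three questions remain. The first is whether $\tau$ is also the threshold on lines, where we have proved only the lower bound. The second is how far the constant $17$ can be reduced, and in particular whether the best single ratio in general metrics exceeds $1.463$. The third is whether our guarantees can be obtained by a combinatorial algorithm, as in [11], without the ellipsoid method.
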